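\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\def\R{\mathbb R}
\def\E{\mathbf E}
\def\cL{\mathcal L}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Boundary Flux and the Limits of the Variational Principle\\ for Mirror Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tzen, Raj, Raginsky, and Bach showed that, for a class of potentials on $\R^n$, mirror Langevin dynamics solves a stochastic optimal control problem. We study how far this principle extends to convex constraint sets. Let the potential be smooth, strongly convex, and of Legendre type. Let the objective be smooth, strictly convex, and superlinear, with Lipschitz gradient and an interior minimizer. We prove that the dynamics is optimal among bounded corrections of its drift if and only if the potential is infinite almost everywhere on the boundary. Otherwise, as with the entropy on the simplex, it is strictly suboptimal for every initial state and horizon. The proof rests on an exact formula for a martingale defect as a flux through the part of the boundary where the potential is finite. When unbounded corrections are allowed, optimality persists on $\R^n$ and for self-concordant potentials, but we construct a barrier on a half-plane for which it fails by an unbounded factor.
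\end{abstract}

\section{Introduction}

Given an objective $f$, a convex potential $\varphi$ with conjugate $\psi=\varphi^*$, and a temperature $\eps>0$, consider the controlled diffusion
\begin{equation}\label{sde}
dX_t=u_t\,dt+\sigma(X_t)\,dW_t,\qquad Y_t=\nabla\psi(X_t),\qquad \sigma:=\sqrt{2\eps(\nabla^2\psi)^{-1}}.
\end{equation}
The feedback $u^\circ=-\nabla f(Y_t)$ turns it into \emph{mirror Langevin dynamics} (MLD) \cite{Hsieh,Zhang,Chewi}. Building on the principle of Brezis and Ekeland \cite{BE}, Tzen, Raj, Raginsky, and Bach \cite{TRRB} introduced the cost
\begin{equation}\label{cost}
\begin{split}
J(x_0,T;u)&:=\E\Big[\int_0^T q(X_t,u_t)\,dt+D_\varphi(\bar y,Y_T)\,\Big|\,X_0=x_0\Big],\\
q(x,u)&:=f(\nabla\psi(x))+f^*(-u)+\ip{u}{\bar y},
\end{split}
\end{equation}
where $\bar y$ minimizes $f$ and $D_\varphi$ is the Bregman divergence. Their Theorem~3 states that $u^\circ$ is optimal, with value
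\begin{equation}\label{value}
D_\varphi(\bar y,y_0)+\eps nT.
\end{equation}
They take $\varphi$ finite on $\R^n$ and impose a modified self-concordance condition \cite{Li} to make $\sigma$ Lipschitz.

A principal use of mirror methods is to enforce a constraint $y\in\Omega$. Remark~1 of \cite{TRRB}, made for the deterministic problem, observes that the analysis adapts to potentials whose gradient blows up on $\partial\Omega$. One might expect the same in the stochastic problem, because \eqref{value} still gives a smooth solution of the Hamilton--Jacobi--Bellman equation and MLD still does not explode. However, the stochastic integral in the verification argument can then have nonzero mean. We find exactly when this happens and show that it destroys optimality. None of our counterexamples satisfies the hypotheses of \cite[Thm.~3]{TRRB}.

\subsection{Brief summary of contributions}

All results use the smoothness and convexity assumptions of Section~\ref{prelim}. Let $\pi\propto e^{-f/\eps}$ be the Gibbs density on $\Omega$, extended continuously to $\bar\Omega$. Let $\nu$ be the outer unit normal and $S$ the surface measure. The relevant quantity is the \emph{flux}
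\begin{equation}\label{beta}
\beta(a):=\int_F\ip{z-a}{\nu(z)}\,\pi(z)\,dS(z),\qquad F:=\{z\in\partial\Omega:\varphi(z)<\infty\}.
\end{equation}

We show that the cost of MLD falls short of \eqref{value} by an amount whose $\pi$-average over initial states is exactly $\eps\beta(\bar y)T$ (Theorem~\ref{flux}). If $\beta(\bar y)=0$, then MLD is optimal among controls that differ from $u^\circ$ by a bounded amount. If $\beta(\bar y)>0$, a compactly supported correction does strictly better (Theorem~\ref{dichotomy}). For an interior minimizer, the first case occurs precisely when $S(F)=0$.

For unbounded corrections, we prove optimality when $\Omega=\R^n$, with no self-concordance assumption, and when $\varphi$ is self-concordant in the usual sense (Theorem~\ref{allcontrols}). Some extra hypothesis is needed, even if $\varphi$ is infinite on the whole boundary (Theorem~\ref{barrier}). Finally, for the entropy on an interval, we find the optimal long-run cost for a quadratic objective, and we give objectives for which MLD loses an arbitrarily large factor to the zero control (Theorem~\ref{example}).

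The defect of a strict local martingale is a classical object \cite{ELY}, as are its links to nonuniqueness for backward equations \cite{CH} and to explosion under a change of measure \cite{Sin}. The closest precedent for our criterion is the test $\int^\infty x\,\sigma(x)^{-2}dx=\infty$ of Delbaen and Shirakawa \cite{DS} and Kotani \cite{Kotani} for driftless scalar diffusions. Since $x\psi''(x)\,dx=d\varphi$, that test says that $\varphi$ tends to infinity at the endpoint. In higher dimensions, Bayraktar and Xing \cite{BX} recently gave martingale criteria for stochastic exponentials, covering smooth boundaries and certain singular ones. Our criterion is specific to MLD, but it needs no regularity of $\partial\Omega$ beyond convexity and no boundary asymptotics for $\nabla^2\varphi$, and it evaluates the mean defect. Analyses of MLD as a sampler, such as \cite{Chewi,AC,CKP}, concern convergence to $\pi$ rather than optimality for \eqref{cost}.

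\section{The martingale defect}

\subsection{Some preliminaries}\label{prelim}

Throughout, smooth means $C^\infty$, and we assume the following.
\begin{itemize}
\item The set $\Omega\subseteq\R^n$ is nonempty, open, and convex. The potential $\varphi$ is smooth on $\Omega$, with $\nabla^2\varphi\succeq\alpha I$ for some $\alpha>0$, and $|\nabla\varphi|\to\infty$ at every point of $\partial\Omega$. It is extended to $\partial\Omega$ by lower semicontinuity and by $+\infty$ outside $\bar\Omega$.
\item The objective $f:\R^n\to\R$ is smooth, strictly convex, and superlinear, with $L_f$-Lipschitz gradient. Its minimizer $\bar y$ over $\bar\Omega$ satisfies $\varphi(\bar y)<\infty$.
\end{itemize}
Then $\nabla\psi:\R^n\to\Omega$ is a diffeomorphism with inverse $\nabla\varphi$ \cite[\S26]{Rock}. We identify $x$ with $y=\nabla\psi(x)$ and regard functions as depending on either variable. The letters $C,c$ denote positive constants that may change from line to line.

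For $a\in\dom\varphi$, put
\[
D_a(x):=D_\varphi(a,y)=\varphi(a)+\psi(x)-\ip{a}{x}\ \ge\ \tfrac\alpha2|y-a|^2 .
\]
If $a\in\Omega$, then $D_a(x)\to\infty$ as $|x|\to\infty$. The generator of \eqref{sde} is $\cL^u=\ip{u}{\nabla_x}+\eps\operatorname{tr}[(\nabla^2\psi)^{-1}\nabla_x^2]$, and, as in \cite{TRRB},
\begin{equation}\label{gen}
\cL^uD_a=\eps n+\ip{u}{y-a}.
\end{equation}

In this section $u=u^\circ$, with generator $\cL$ and semigroup $P_t$. Convexity of $f$ gives $\cL D_a\le c_a:=\eps n+f(a)-f(\bar y)$. Hence MLD does not explode, and
\begin{equation}\label{moment}
P_tD_a\le D_a+c_at .
\end{equation}
The chain rule gives
\begin{equation}\label{div}
\cL g=\eps\,\pi^{-1}\operatorname{div}_y(\pi\nabla_xg),\qquad \nabla_xg=(\nabla^2\varphi)^{-1}\nabla_yg.
\end{equation}
Thus the process killed at $\tau_R:=\inf\{t:|X_t|\ge R\}$ is $\pi$-symmetric. Letting $R\to\infty$, we get $\int gP_th\,d\pi=\int hP_tg\,d\pi$ for all measurable $g,h\ge0$.

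The local martingale
\[
M^a_t:=\int_0^t\ip{Y_s-a}{\sigma(X_s)dW_s}=D_a(X_t)-D_a(X_0)-\int_0^t\cL D_a(X_s)\,ds
\]
is at least $-D_a(X_0)-c_at$, so it is a supermartingale. Its \emph{defect} is $\gamma_a(x,t):=-\E_xM^a_t$.

\begin{lemma}\label{defect}
The defect is affine in $a$ and satisfies $0\le\gamma_a\le D_a+c_at$. It is smooth on $\R^n\times[0,\infty)$ and solves $\partial_t\gamma_a=\cL\gamma_a$. Moreover,
\begin{equation}\label{tail}
\gamma_a(x,t)=\lim_{R\to\infty}\E_x[D_a(X_{\tau_R});\tau_R\le t].
\end{equation}
\end{lemma}

\begin{proof}
The first sentence follows from the two expressions for $M^a$. Since $\E_xM^a_{t\wedge\tau_R}=0$, the expectation in \eqref{tail} equals
\[
D_a(x)+\E_x\int_0^{t\wedge\tau_R}\cL D_a(X_s)\,ds-\E_x[D_a(X_t);t<\tau_R].
\]
Monotone convergence, applied to $c_a-\cL D_a$ and to $D_a$, proves \eqref{tail}. Extended by zero to $t<0$, these exit expectations solve $\partial_tg=\cL g$ on $\{|x|<R\}\times\R$ and lie between $0$ and $D_a+c_at_+$. By interior parabolic estimates, their limit is a smooth solution.
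\end{proof}

Translating $y$ and subtracting an affine function from $\varphi$ merely translates the processes. We may therefore move any point of $\Omega$ to the origin and assume $\varphi(0)=0$ and $\nabla\varphi(0)=0$. We then call $\varphi$ \emph{normalized}; in that case $\varphi\ge0$.

\subsection{Bregman balls at the boundary}

The set $F$ may have positive area and yet be nowhere dense in $\partial\Omega$. To control the process near such a set, we use a variant of McMullen's theorem that almost every boundary point of a convex body lies on an inscribed ball \cite{McM}. We include a proof and claim no priority for it.

\begin{lemma}\label{rolling}
Let $K\subseteq K'$ be compact convex sets with nonempty interior. For $S$-almost every $z\in\partial K\cap\partial K'$, there is $\delta\in(0,1)$ such that $(1-\delta)z+\delta K'\subseteq K$.
\end{lemma}

\begin{proof}
The case $n=1$ is immediate, so let $n\ge2$. The compact convex sets
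\[
K_\delta:=\{z\in K:(1-\delta)z+\delta K'\subseteq K\}
\]
increase as $\delta\downarrow0$, and their union contains the interior of $K$. Hence $S(\partial K_\delta)\to S(\partial K)$. It suffices to prove, for small $\delta$, that
\begin{equation}\label{area}
(1-\delta)^{n-1}S(\partial K_\delta\setminus\partial K')\le S(\partial K\setminus\partial K'),
\end{equation}
since subtraction then gives $S(K_\delta\cap\partial K')\to S(K\cap\partial K')$.

For a convex body $A$, let $h_A$ be its support function. Let $S_A(\omega)$ be the area of the boundary points having an outer unit normal in $\omega$ (see \cite[\S\S2.2, 4.2, 5.1]{Schneider} for the facts used here). Put
\[
B:=(1-\delta)K_\delta+\delta K'\subseteq K,\qquad \omega:=\{e\in\mathbb S^{n-1}:h_B(e)=h_K(e)<h_{K'}(e)\}.
\]
Let $z\in\partial K_\delta\setminus\partial K'$. The set $(1-\delta)z+\delta K'$ meets $\partial K$, for otherwise $z$ would be interior to $K_\delta$. Thus some unit vector $e$ satisfies
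\[
(1-\delta)\ip{e}{z}+\delta h_{K'}(e)=h_K(e)\ge h_B(e)=(1-\delta)h_{K_\delta}(e)+\delta h_{K'}(e).
\]
It follows that $e$ is normal to $K_\delta$ at $z$ and that $h_B(e)=h_K(e)$. Since $\ip{e}{z}<h_{K'}(e)$, we have $e\in\omega$. Therefore
\[
(1-\delta)^{n-1}S(\partial K_\delta\setminus\partial K')\le(1-\delta)^{n-1}S_{K_\delta}(\omega)\le S_B(\omega)\le S_K(\omega).
\]
The second inequality holds because mixed area measures are nonnegative. The third holds because, for $e\in\omega$, the face of $B$ with normal $e$ lies in the corresponding face of $K$. Finally, almost every point of $\partial K$ has a unique normal. If such a point lies on $\partial K'$, then $h_K=h_{K'}$ at this normal. Hence $S_K(\omega)\le S(\partial K\setminus\partial K')$, which proves \eqref{area}.
\end{proof}

\begin{lemma}\label{balls}
For $S$-almost every $z\in F$, the potential is bounded on each set $\{y\in\Omega:D_\varphi(z,y)\le b\}$, $0<b<\infty$.
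\end{lemma}

\begin{proof}
These sets are bounded by strong convexity, so we may normalize $\varphi$. Apply Lemma~\ref{rolling} to $K'=\bar\Omega\cap\{|y|\le j\}$ and $K=K'\cap\{\varphi\le m\}$ for all positive integers $j,m$, and discard the exceptional sets. Fix a remaining $z\in F$ and a level $b$. Choose $m\ge\varphi(z)$, and choose $j$ so that $K'$ contains $z$ and the set in question. For $y$ in that set and $\delta$ from Lemma~\ref{rolling},
\begin{align*}
m\ge\varphi((1-\delta)z+\delta y)&\ge\varphi(y)+(1-\delta)\ip{\nabla\varphi(y)}{z-y}\\
&=\delta\varphi(y)+(1-\delta)\big(\varphi(z)-D_\varphi(z,y)\big).
\end{align*}
Thus $0\le\varphi(y)\le(m+b)/\delta$.
\end{proof}

\subsection{The main result}

\begin{theorem}\label{flux}
For every $a\in\dom\varphi$ and $t\ge0$,
\[
\int\gamma_a(\cdot,t)\,d\pi=\eps\beta(a)\,t .
\]
\end{theorem}

When $D_a\in L^1(\pi)$, stationarity and the divergence theorem express the left side as a flux through all of $\partial\Omega$. The work lies in showing that, in general, only $F$ contributes and that it contributes in full.

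\begin{proof}
The integral \eqref{beta} converges because $\pi$ decays exponentially and $S(\partial\Omega\cap\{|z|\le r\})\le Cr^{n-1}$. Since $\gamma_a$ and $\beta(a)$ are affine in $a$, it suffices to treat $a\in\Omega$. Take $a=0$ and $\varphi$ normalized, and write $\gamma=\gamma_0(\cdot,t)$ and $D=D_0=\ip{\nabla\varphi(y)}{y}-\varphi(y)$.

\emph{Step 1: reduction to rays.} Let $\eta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function $H_j:=\int_0^D\eta(r/j)\,dr$ is constant outside a compact set, and $\nabla_xH_j=\eta(D/j)y$. By \eqref{div},
\[
\cL H_j=\eta(D/j)\cL D-\eps k_j,\qquad k_j:=-\ip{y}{\nabla_y[\eta(D/j)]}.
\]
Here $k_j\ge0$, because $\ip{y}{\nabla_yD}=\ip{y}{\nabla^2\varphi(y)y}\ge0$. Dynkin's formula gives
\[
\eps\int_0^tP_sk_j\,ds=H_j-P_tH_j+\int_0^tP_s\big(\eta(D/j)\cL D\big)\,ds .
\]
This expression lies in $[0,D+c_0t]$ and tends pointwise to $\gamma$.

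Let $0\le g\le1$ satisfy $\int gD\,d\pi<\infty$, and put $G:=\int_0^tP_sg\,ds\le t$. Dominated convergence, symmetry, and polar coordinates yield
\begin{equation}\label{rays}
\int g\gamma\,d\pi=\eps\lim_j\int Gk_j\,d\pi=\eps\lim_j\int_{\mathbb S^{n-1}}I_j(\theta)\,d\theta,
\end{equation}
where, with $\rho(\theta):=\sup\{r:r\theta\in\Omega\}$,
\[
I_j(\theta):=\int_0^{\rho(\theta)}G(r\theta)\,r^n\pi(r\theta)\,\mu_{j,\theta}(dr),\qquad \mu_{j,\theta}(dr):=-\partial_r[\eta(D(r\theta)/j)]\,dr .
\]
Along each ray, $D$ increases from $0$ to $\infty$. Hence $\mu_{j,\theta}$ is a probability measure whose support moves to $\rho(\theta)$ as $j\to\infty$. The $I_j$ are therefore uniformly bounded, and they tend to zero where $\rho=\infty$. On the other rays write $z=\rho(\theta)\theta$, and recall that $\rho^n d\theta=\ip{z}{\nu(z)}\,dS(z)$.

\emph{Step 2: the upper bound.} Take $g=\mathbf 1_K$ with $K\subset\Omega$ compact. For $y'\in K$ we have $D_\varphi(y,y')\ge\varphi(y)-C_K(1+|y|)$. Apply \eqref{moment} with the initial point $y$ itself as the center. Markov's inequality gives
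\[
P_s\mathbf 1_K(y)\le\frac{c_y\,s}{\varphi(y)-C_K(1+|y|)}
\]
whenever the denominator is positive. Thus $I_j(\theta)\to0$ if $\varphi(z)=\infty$. If $z\in F$, then $\limsup_jI_j(\theta)\le t\rho^n\pi(z)$. The reverse Fatou lemma in \eqref{rays} gives $\int_K\gamma\,d\pi\le\eps\beta(0)t$. Now let $K\uparrow\Omega$.

\emph{Step 3: the lower bound.} Take $g=\mathbf 1_{\{\varphi\le m\}}$. Since $D(r\theta)\le r\,\partial_r\varphi(r\theta)$ and $r^n\pi(r\theta)$ is bounded, integration along rays gives $\int gD\,d\pi\le Cm$. So \eqref{rays} applies.

Let $z\in F$ be as in Lemma~\ref{balls}. The function $r\mapsto D_\varphi(z,rz)$ decreases on $[0,1)$, its derivative being $-(1-r)\ip{z}{\nabla^2\varphi(rz)z}$. By \eqref{moment},
\[
P_sD_z(rz)\le b:=\varphi(z)+c_zt\qquad(0\le r<1,\ 0\le s\le t).
\]
Given $\delta>0$, Lemma~\ref{balls} shows that $\{D_z\le b/\delta\}\subseteq\{\varphi\le m\}$ for all large $m$. By Markov's inequality, $G\ge(1-\delta)t$ on the whole segment $[0,z)$. Hence
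\[
\liminf_{m\to\infty}\ \liminf_{j\to\infty}I_j(\theta)\ge t\rho^n\pi(z).
\]
Two applications of Fatou's lemma in \eqref{rays} give $\int\gamma\,d\pi\ge\eps\beta(0)t$.
\end{proof}

\begin{corollary}\label{noise}
The noise term $N_t:=\int_0^t\sigma(X_s)\,dW_s$ of MLD is a martingale for every initial state if and only if $\varphi=+\infty$ at $S$-almost every point of $\partial\Omega$.
\end{corollary}

\begin{proof}
We have $M^a-M^b=\ip{b-a}{N}$. If $S(F)=0$, every $\gamma_a$ vanishes by Theorem~\ref{flux} and continuity. Each $M^a$ is then a supermartingale with constant mean, hence a martingale, and so is $N$.

Conversely, if $N$ is always a martingale, then $\gamma=\gamma_a$ does not depend on $a$. Fix $b\in\Omega$. Choosing $a=y$ in Lemma~\ref{defect} gives $\gamma(x,t)\le c_yt\le Ct(1+D_b(x))$, since $f$ grows at most quadratically. By the strong Markov property,
\[
\gamma(x,t)=\E_x[\gamma(X_{\tau_R},t-\tau_R);\tau_R\le t]\le Ct\,\E_x[1+D_b(X_{\tau_R});\tau_R\le t].
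\]
By \eqref{tail}, the right side tends to $Ct\,\gamma(x,t)$. So $\gamma=0$ for $t<1/C$, and $\beta(b)=0$. The integrand in $\beta(b)$ is positive, so $S(F)=0$.
\end{proof}

\section{The control problem}

\subsection{Some preliminaries}

Following \cite{TRRB}, we call a measurable feedback $u(x,t)$ \emph{admissible} if \eqref{sde} has a unique strong solution on $[0,T]$ from every initial state. We call it a \emph{bounded correction} if, in addition, $u-u^\circ$ is bounded. When $\Omega$ is bounded, these are just the bounded admissible controls.

Write $V=D_{\bar y}$ and $\gamma=\gamma_{\bar y}$. The Lipschitz bound on $\nabla f$ gives
\begin{equation}\label{coercive}
q(x,u)\ge f(y)-f(\bar y)+\frac{|u+\nabla f(\bar y)|^2}{2L_f}\ge0 .
\end{equation}
The basic identity of \cite{TRRB} is
\begin{equation}\label{FY}
\cL^uV+q=\eps n+\big[f(y)+f^*(-u)+\ip{u}{y}\big].
\end{equation}
The bracket is nonnegative and vanishes at $u=u^\circ$. Consequently,
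\begin{equation}\label{mldcost}
J(x_0,T;u^\circ)=V(x_0)+\eps nT-\gamma(x_0,T).
\end{equation}
For any admissible $u$, It\^o's formula up to $T\wedge\tau_R$ and the nonnegativity of $q$ and $V$ give
\begin{equation}\label{verify}
J(x_0,T;u)\ge V(x_0)+\eps nT-\liminf_{R\to\infty}e_R,\qquad e_R:=\E^u[V(X_{\tau_R});\tau_R\le T].
\end{equation}

\subsection{The main result}

\begin{theorem}\label{dichotomy}
Fix any $x_0\in\R^n$ and $T>0$.
\begin{enumerate}
\item If $\beta(\bar y)=0$, then $u^\circ$ has cost \eqref{value} and is optimal among bounded corrections.
\item If $\beta(\bar y)>0$, there is a smooth admissible $u$, equal to $u^\circ$ outside a compact set, such that
\[
J(x_0,T;u)<J(x_0,T;u^\circ)<D_\varphi(\bar y,y_0)+\eps nT .
\]
\end{enumerate}
When $\bar y\in\Omega$, the first case holds if and only if $\varphi=+\infty$ at $S$-almost every point of $\partial\Omega$.
\end{theorem}

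\begin{proof}
The last assertion is immediate from \eqref{beta}.

1) Theorem~\ref{flux} gives $\gamma\equiv0$, so $u^\circ$ has cost \eqref{value}. Under the law $\mathbf P$ of MLD, the process
\[
Z_t:=1+V(x_0)+\eps nT+M^{\bar y}_t=1+V(X_t)+\int_0^tq(X_s,u^\circ_s)\,ds+\eps n(T-t)
\]
is a positive martingale. Define $d\mathbf Q=(Z_T/Z_0)\,d\mathbf P$. Then $d\tilde W_t=dW_t-Z_t^{-1}\sigma(X_t)(Y_t-\bar y)\,dt$ defines a $\mathbf Q$-Brownian motion.

Let $v=u-u^\circ$ be bounded. Since $\nabla^2\psi\preceq I/\alpha$, the vector $\sigma^{-1}v$ is bounded too. By Girsanov's theorem, the controlled law has density process $\mathcal E_t$ with respect to $\mathbf P$, where $\mathcal E$ is the stochastic exponential of $\int\ip{\sigma^{-1}v}{dW}$. Let $\tilde{\mathcal E}$ be the same exponential with $\tilde W$ in place of $W$. Then
\[
\mathcal E_t=\tilde{\mathcal E}_t\exp\Big(\int_0^t\frac{\ip{v_s}{Y_s-\bar y}}{Z_s}\,ds\Big).
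\]
The integrand is bounded, because $Z_s\ge1+\frac\alpha2|Y_s-\bar y|^2$. Thus $\E_{\mathbf Q}\mathcal E^2_{T\wedge\tau_R}\le C$ uniformly in $R$. Using $V\le Z$ and Cauchy--Schwarz, we obtain
\[
e_R\le Z_0\,\E_{\mathbf Q}[\mathcal E_{\tau_R};\tau_R\le T]\le Z_0\sqrt{C\,\mathbf Q(\tau_R\le T)}\longrightarrow0,
\]
since $\mathbf Q\ll\mathbf P$ and MLD does not explode. Now apply \eqref{verify}.

2) By Theorem~\ref{flux}, $\gamma(\cdot,t)\not\equiv0$ for each $t>0$. The strong maximum principle gives $\gamma(x_0,T)>0$, which by \eqref{mldcost} is the second inequality.

Put $\Gamma(x,t):=\gamma(x,T-t)$, so that $(\partial_t+\cL)\Gamma=0$. If $\nabla_x\Gamma$ vanished on $\R^n\times(0,T)$, this equation would make $\Gamma$ constant, contrary to Theorem~\ref{flux}. So there is a smooth, compactly supported $\chi:\R^n\times(0,T)\to[0,1]$ with $\chi\nabla_x\Gamma\not\equiv0$. Define
\[
y':=y-\chi\nabla_x\Gamma,\qquad u:=-\nabla f(y').
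\]
This control is smooth and agrees with $u^\circ$ outside a compact set. It is admissible because $\cL^uD_a$ is bounded above for $a\in\Omega$. Since $0\le\chi\le1$,
\[
\ip{u-u^\circ}{\nabla_x\Gamma}\ge\ip{\nabla f(y)-\nabla f(y')}{y-y'}=D_f(y,y')+D_f(y',y).
\]
The function $U:=V+\eps n(T-t)-\Gamma$ is the cost-to-go of MLD, so $U\ge0$. By \eqref{FY},
\[
(\partial_t+\cL^u)U+q=D_f(y,y')-\ip{u-u^\circ}{\nabla_x\Gamma}\le-D_f(y',y).
\]
It\^o's formula, localization, and Fatou's lemma now give
\[
J(x_0,T;u)+\E^u\int_0^TD_f(Y'_t,Y_t)\,dt\le U(x_0,0)=J(x_0,T;u^\circ).
\]
By strict convexity, $D_f(y',y)>0$ on a nonempty open subset of $\R^n\times(0,T)$. The diffusion is nondegenerate, so it visits this set with positive probability. This proves the first inequality.
\end{proof}

\begin{corollary}\label{entropy}
If $\Omega$ is bounded and $\varphi$ is finite on $\bar\Omega$, then MLD is strictly suboptimal for every objective as in Section~\ref{prelim}, every temperature, every horizon, and every initial state.
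\end{corollary}

\begin{proof}
Here $\beta(\bar y)\ge(\min\pi)\int_{\partial\Omega}\ip{z-\bar y}{\nu}\,dS=n|\Omega|\min\pi>0$.
\end{proof}

This covers the entropy on the simplex and the von Neumann entropy on density matrices, in affine coordinates. Note that finiteness on $\bar\Omega$ is exactly what makes the deterministic value $D_\varphi(\bar y,y_0)$ finite wherever the minimizer lies. On a bounded domain, that requirement is therefore incompatible with the stochastic principle.

\subsection{Unbounded controls}

Recall that $\varphi$ is \emph{self-concordant} if, for some $\kappa$, we have $|\nabla^3\varphi(y)[h,h,h]|\le2\kappa\ip{h}{\nabla^2\varphi(y)h}^{3/2}$ for all $y$ and $h$.

\begin{theorem}\label{allcontrols}
If $\Omega=\R^n$, or if $\varphi$ is self-concordant, then $u^\circ$ is optimal among all admissible controls, with cost \eqref{value}.
\end{theorem}

\begin{proof}
By \eqref{mldcost} and \eqref{verify}, it suffices to show that $e_R\to0$ for every $u$ of finite cost. By \eqref{coercive}, the variable $\Xi:=\int_0^T(\eps n+|u_t|^2/2\alpha)\,dt$ is integrable. By \eqref{gen} and strong convexity,
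\begin{equation}\label{young}
\cL^uD_a\le\eps n+|u|^2/2\alpha+D_a .
\end{equation}

Suppose that $\Omega=\R^n$, so that $\psi$ is superlinear. Fix $r>|x_0|$, and on $\{\tau_r\le T\}$ take $a=Y_{\tau_r}$. This center ranges over a compact set, so $V\le2D_a$ on $\{|x|=R\}$ for all large $R$. Apply It\^o's formula to $e^{-t}D_a(X_t)$ between $\tau_r$, where it vanishes, and $T\wedge\tau_R$. By \eqref{young},
\[
e_R\le2e^T\,\E^u[\Xi;\tau_r\le T].
\]
Let $R\to\infty$ and then $r\to\infty$.

Suppose instead that $\varphi$ is self-concordant. Put $g(s)=\varphi(y+s(\bar y-y))$ and $\ell=\sqrt{g''(0)}$. The function $(g'')^{-1/2}$ is $\kappa$-Lipschitz, so
\[
V=\int_0^1(1-s)g''(s)\,ds\ge\frac12\int_0^{1/2}\frac{\ell^2\,ds}{(1+\kappa\ell s)^2}=\frac{\ell^2}{4+2\kappa\ell}.
\]
Hence $\ell\le C(1+V)$. The quadratic variation of $V(X_t)$ has rate $2\eps\ell^2$. Set $m_R(t):=\E^u\sup_{s\le t\wedge\tau_R}(1+V(X_s))$. Then \eqref{young} and the Burkholder--Davis--Gundy and Young inequalities give
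\[
m_R(t)\le1+V(x_0)+\E^u\Xi+\tfrac12m_R(t)+C\int_0^tm_R(s)\,ds .
\]
By Gr\"onwall's inequality, $\sup_{t\le T}V(X_t)$ is integrable. Dominated convergence gives $e_R\to0$.
\end{proof}

The restriction to bounded corrections in Theorem~\ref{dichotomy} cannot simply be removed. An unbounded control can create a defect where MLD has none.

\begin{theorem}\label{barrier}
Let $\Omega=\{y\in\R^2:y_2>0\}$ and $f(y)=\frac12|y-(0,1)|^2$. There are a potential as in Section~\ref{prelim}, infinite on all of $\partial\Omega$, and a smooth admissible feedback $u$ with the following property. For fixed $\eps,T>0$ and $x_0=(0,-r)$, as $r\to\infty$,
\[
J(x_0,T;u^\circ)\sim r,\qquad J(x_0,T;u)=O(r^{3/4}).
\]
\end{theorem}

\begin{proof}
\emph{The potential.} Let $h=h(x_2)\ge\frac12$ be smooth, equal to $-x_2$ for $x_2\le-1$ and constant for $x_2\ge0$. Let $\vartheta$ be smooth and convex, with $\vartheta=0$ on $(-\infty,-2]$ and $\vartheta''=1$ on $[-1,\infty)$. With $\Lambda=1+2\sup|h''|$ and $w=e^{x_1}+h$, define
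\[
\psi(x):=x_1^2-\log w+\Lambda\vartheta(x_2).
\]
Writing $p=e^{x_1}/w$ and $\zeta=(p,h'/w)^\top$, we have
\[
\nabla^2\psi=\operatorname{diag}\big(2-p,\ \Lambda\vartheta''-h''/w\big)+\zeta\zeta^\top .
\]
The entry $\Lambda\vartheta''-h''/w$ is nonnegative everywhere and at least $1$ for $x_2\ge-1$, while $\zeta_2\ne0$ for $x_2\le-1$. Hence the Hessian is bounded and positive definite. Its inverse $\Sigma$ satisfies
\begin{equation}\label{Sigma}
\Sigma_{11}\le1\ \text{ on }\R^2,\qquad \Sigma\preceq I\ \text{ for }x_2\ge-1,\qquad \Sigma_{22}\ge1/\psi_{22}=w^2\ \text{ for }x_2\le-2 .
\end{equation}
Put $\varphi=\psi^*$. Testing with $x=(0,-r)$ shows that $\varphi(y)=\infty$ for $y_2\le0$. The bound $\log w\le|x_1|+\log(1+h)$ shows that $\varphi(y)<\infty$ for $y_2>0$. Thus $\varphi$ meets our assumptions, with $F=\emptyset$. By Theorem~\ref{dichotomy}, $J(x_0,T;u^\circ)=V(x_0)+2\eps T\sim r$.

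\emph{The control.} Take $u=(\sqrt h,0)$, which pushes the state toward the region where the second coordinate is very volatile. With $A:=1+x_1^2+\vartheta(x_2-1)$, the bounds \eqref{Sigma} give
\begin{equation}\label{lyap}
\cL^uh\le C,\qquad \cL^uA\le A+h+C .
\end{equation}
Since $A+h\to\infty$ as $|x|\to\infty$, the control is admissible. Also $V\le C(A+h)$, and $q=\frac12|y-\bar y|^2+\frac12|u|^2\le C(A+h)$.

For $\delta\in\{0,\frac18\}$ let $G_\delta:=h^{3/4}e^{-\delta x_1}$. On $\{x_2\ge-1\}$ we have $\cL^uG_\delta\le CG_\delta$. On $\{x_2\le-1\}$, put $\xi=\sqrt{\Sigma_{22}}/h$. Using $|\Sigma_{12}|\le\sqrt{\Sigma_{22}}$, we get
\[
\frac{\cL^uG_\delta}{G_\delta}\le-\delta\sqrt h+\eps\Big(-\frac3{16}\xi^2+\frac32\delta\xi+\delta^2\Big).
\]
On that set, $G:=G_0+G_{1/8}$ therefore satisfies
\[
\cL^uG\le CG-\frac18h^{5/4}e^{-x_1/8}-\frac{3\eps}{16}\Sigma_{22}h^{-5/4}.
\]
Suppose $x_2\le-2$. If $e^{x_1}\le h^2$, then $h^{5/4}e^{-x_1/8}\ge h$. Otherwise \eqref{Sigma} gives $\Sigma_{22}h^{-5/4}\ge h$. For $x_2\ge-2$ we have $h\le CG$. Hence $\cL^uG\le CG-ch$ everywhere, and It\^o's formula for $e^{-Ct}G$ yields
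\[
\E^u\int_0^Th(X_t)\,dt\le c^{-1}e^{CT}G(x_0)=O(r^{3/4}).
\]
By \eqref{lyap}, Gr\"onwall's inequality, and $A(x_0)=1$, we get $\sup_{t\le T}\E^uA(X_t)=O(r^{3/4})$. Also by \eqref{lyap}, $\E^uh(X_T)\le\E^uh(X_t)+CT$ for each $t\le T$. Averaging over $t$ gives $\E^uh(X_T)=O(r^{3/4})$. This bounds both the running and the terminal cost.
\end{proof}

\subsection{A simple example}

Let $\Omega=(-1,1)$ and $\varphi(y)=\frac12[(1+y)\log(1+y)+(1-y)\log(1-y)]$. Then $\psi=\log\cosh x$ and $y=\tanh x$. Here the loss in Corollary~\ref{entropy} can be computed.

\begin{theorem}\label{example}
For this potential, fix $\eps>0$ and $x_0$, and let $T\to\infty$.
\begin{enumerate}
\item Let $f(y)=y^2/2$ and $m=\int y^2d\pi$. Let $\lambda$ be the lowest Neumann eigenvalue of $-2\eps^2\frac{d^2}{dy^2}+\frac{y^2}2$ on $(-1,1)$. Then $\lambda<m<\eps$, and
\[
\inf_{u\text{ admissible}}J(x_0,T;u)=\lambda T+O(1),\qquad J(x_0,T;u^\circ)=mT+O(1).
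\]
\item For every even $k\ge2$, there is an objective with $\lim_{T\to\infty}J(x_0,T;u^\circ)/J(x_0,T;0)\ge k-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Our objectives will have $\bar y=0$, so $V=\log\cosh x$. Under a bounded control, $G:=\sqrt{1+V}$ satisfies
\[
\cL^uG=\frac{\eps+uy}{2G}-\frac{\eps(e^{2V}-1)}{4G^3}\le C-G-V .
\]
Thus $\E^uG(X_t)$ and $\int_{t-1}^t\E^uV(X_s)\,ds$ are bounded in $t$. Since $\cL^uV\le C$, the terminal cost $\E^uV(X_T)$ is $O(1)$.

If $p$ is smooth on $[-1,1]$ and $p(\pm1)=0$, then $\Phi(x):=\int_0^xp(\tanh s)\,ds$ is bounded, and $\cL^u\Phi=up(y)+\eps p'(y)$. Take $u=-g'(y)$ with $g=f$ or $g=0$. Let $Q(y)$ be the resulting running cost, and $\bar Q$ its mean under the density proportional to $e^{-g/\eps}$. The choice
\[
p(y)=\eps^{-1}e^{g(y)/\eps}\int_{-1}^y(\bar Q-Q(s))e^{-g(s)/\eps}\,ds
\]
gives $\cL^u\Phi+q=\bar Q$. Hence $J=\bar QT+O(1)$.

1) For MLD, $Q=y^2$, and integration by parts gives $m=\eps(1-2\pi(1))<\eps$. For the optimum we use the logarithmic transformation \cite{Holland}. Let $w>0$ be the Neumann ground state and $p=-2\eps w'/w$. Then $p(\pm1)=0$ and $\eps p'=\lambda-y^2/2+p^2/2$, so
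\[
\cL^u\Phi+q=\lambda+\tfrac12(u+p)^2 .
\]
Since $\Phi$ is bounded, localization gives $J\ge\lambda T-2\sup|\Phi|$ for every admissible control. The control $u=-p(y)$ attains $\lambda T+O(1)$. Finally, $\sqrt\pi$ has Rayleigh quotient $m$ and violates the Neumann condition, so $\lambda<m$.

2) Let $f=\eps y^k/k$ on $[-1,1]$, continued smoothly so that $f''$ lies between two positive constants outside this interval. The zero control has $Q=f$, averaged against the density $\frac12$. MLD has $Q=yf'=kf$, averaged against $\pi\ge\frac12e^{-1/k}$. The limiting ratio is at least $ke^{-1/k}\ge k-1$.
\end{proof}

\begin{remark}
For a fixed objective with an interior minimizer, $\beta(\bar y)$ is exponentially small as $\eps\downarrow0$. With an active constraint it need not vanish. On the unit ball, take $\varphi=-\sqrt{1-|y|^2}$ and $f=\frac12|y-b|^2$ with $|b|>1$. Laplace's method gives $\int_{\partial\Omega}\pi\,dS\sim(|b|-1)/\eps$. On the sphere, $f(z)-f(\bar y)=|b|\ip{z-\bar y}{\nu(z)}$, so a second application gives $\beta(\bar y)\to\frac{n-1}2(1-1/|b|)$.
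\end{remark}

\section{Conclusion and future directions}

Under our smoothness and convexity assumptions, the flux $\beta(\bar y)$ decides whether mirror Langevin dynamics is optimal among bounded corrections. It also measures the mean error in the Bregman formula for the cost of the dynamics. Self-concordant potentials satisfy the variational principle, while entropic potentials on bounded domains violate it.

Two questions remain open. Theorems~\ref{allcontrols} and~\ref{barrier} do not characterize the barriers for which MLD is optimal among all admissible controls. We also do not know the optimal feedback for the entropy on a simplex of dimension at least two.

\end{document}
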